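\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{asmp}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\sf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\check H}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust Distributed Optimal Coordination of Linear Agents with Uncertain Input Nonlinearities:\\ Order-Optimal Tolerance and Exact Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical stabilizable linear agents that minimize a sum of smooth strongly convex functions over a balanced, uniformly jointly connected network. Their inputs pass through unknown time-varying nonlinearities with slopes in $[\alpha,\beta]$, $\alpha>0$. For fully actuated agents, Namba recently proved convergence to a neighborhood of the optimizer, provided that certain matrix inequalities are feasible. Using the same measurements, we remove both requirements and determine the attainable accuracy. The target is the best feasible steady state, which is the optimizer itself under full actuation. If the nonlinearities have modulus of continuity $\omega$ in time, a linear protocol with large gain $k$ has ultimate error $O(\omega(1/k)/k)$. A relay protocol converges exactly and exponentially under arbitrary measurable time variation. When holding the target requires a nonzero input, we prove two converses. First, no $k$-Lipschitz protocol of any dimension improves the order $\omega(1/k)/k$. Second, on a fixed graph, a finite-dimensional time-invariant protocol with a continuous input map can converge exactly, uniformly over the uncertainty and over bounded sets of initial states, if and only if $\omega(\tau)=O(\tau)$.
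\end{abstract}

\section{Introduction}
In \emph{distributed optimal coordination}, dynamical agents must agree on the minimizer of a sum of private objective functions. The optimization runs in closed loop: an agent sees the gradient of its objective only at its current state. The problem has been studied for integrators \cite{Kia,LuTang}, for linear agents \cite{LiDing,Zhang}, and for several classes of nonlinear agents \cite{Liu,TangWang}.

Uncertain actuators cause a specific difficulty. Staying at the optimizer usually requires a nonzero input. If the actuator characteristic changes with time, this input is an unknown time-varying signal, which integral action cannot reproduce. Namba \cite{Namba} therefore posed a \emph{sub-optimal} coordination problem for agents with sector-bounded input nonlinearities. Theorem~1 of \cite{Namba} assumes an input matrix of full row rank, a fixed connected undirected graph, and a gain that satisfies a family of matrix inequalities. It concludes that the error is ultimately bounded. It does not say whether a suitable gain exists, how small the bound can be made, or whether another protocol can remove the error.

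\paragraph{Contribution:}
We address these three questions for smooth strongly convex objectives and actuator slopes in $[\alpha,\beta]$, $\alpha>0$. Let $x^\circ$ be the best state at which an agent with matrices $(A,B)$ can rest. In the setting of \cite{Namba}, $x^\circ$ is the optimizer. Let $\omega$ be the modulus of continuity of the nonlinearities in time. We allow $\omega$ to jump at zero, so that arbitrary time variation is included.
\begin{itemize}
\item For $N$ identical stabilizable agents on a balanced, uniformly jointly connected digraph, a linear protocol with sufficiently large gain $k$ has ultimate error at most a constant times
\[
\sqrt N\,\|Ax^\circ\|\,\omega(1/k)/k
\]
(Theorem~\ref{thm:main}). There is no feasibility condition, and neither $\beta/\alpha$ nor the condition number of the objectives is restricted. In the setting of \cite{Namba}, the protocol of that paper attains the same bound with explicit gains (Corollary~\ref{cor:namba}).
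\item No $k$-Lipschitz protocol improves this bound by more than a constant factor, even if it is centralized, time-varying and knows the objectives (Theorem~\ref{thm:lower}).
\item A relay protocol converges to $x^\circ$ exponentially for all admissible nonlinearities. If $\omega(\tau)\le\rho\tau$ with known $\rho$, so does a protocol with continuous inputs (Theorem~\ref{thm:main}). Neither needs a bound on the optimizer.
\item If $Ax^\circ\ne0$ and $\omega(\tau)/\tau$ is unbounded, no finite-dimensional time-invariant protocol with a continuous input map converges exactly and uniformly, even if its internal dynamics are discontinuous (Theorem~\ref{thm:cont}).
\end{itemize}

\paragraph{Comparison with Existing Results:}
The closest work is \cite{Namba}, whose agent model and measurements we keep. In particular, no controller state is transmitted. The designs in \cite{LiDing,Zhang} assume linear actuators. The small-gain method of \cite{Liu} uses measured gradients, but it presupposes a local tracking controller and exchanges internal variables. Additive disturbances have been rejected exactly in distributed optimization by nonsmooth feedback; see, e.g., \cite{Feng}. Optimization algorithms over jointly connected balanced digraphs are analyzed in \cite{LiChesiHong}.

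Our protocols are built from known components. The optimizing layer uses integral feedback as in \cite{Kia}. Its analysis combines the Lyapunov function of \cite{LuTang} with strictification \cite{Malisoff}. The actuator layer uses an integral sliding variable \cite{Utkin} together with a PI law, a min--max law \cite{Gutman}, or a variant of the super-twisting law \cite{Levant,Moreno}. Super-twisting with an uncertain control coefficient is treated in \cite{Castillo}. What we add on this side is the global analysis of the interconnection and the sharp error bound.

Concerning impossibility, Bin, Astolfi and Marconi \cite{Bin} exhibit problems in which no smooth finite-dimensional regulator remains exact under all small continuous perturbations. Zha and Zhang \cite{Zha} obtain an obstruction for linear finite-dimensional internal models of uncertain time-varying plants. Theorem~\ref{thm:lower} gives a quantitative bound, and that bound is attained. Theorem~\ref{thm:cont} requires neither smoothness nor linearity, and so it covers sliding-mode protocols of every order that have a continuous input map. It complements the use of fractional-order controllers, which have infinite memory, against H\"older disturbances \cite{Munoz}.

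\paragraph{Notations:}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $M^+$ for the pseudoinverse of $M$, and $\one\in\R^N$ for the vector of ones. Dropping an agent index stacks the agents' vectors. On stacked vectors, an agent matrix $A$ acts as $I_N\otimes A$, and an $N\times N$ matrix $L$ acts as $L\otimes I_n$. Differential relations hold almost everywhere.

\section{Problem Formulation}
\subsection{Multi-Agent Systems}
The agents obey
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+B\phi_i(u_i,t),\qquad x_i\in\R^n,\quad u_i\in\R^m,\quad i=1,\dots,N,
\end{equation}
where $B\neq0$ and the maps $\phi_i$ are unknown.

\begin{asmp}\label{a:stab}
There is a matrix $K$ such that $A+BK$ is Hurwitz.
\end{asmp}

\begin{asmp}\label{a:phi}
The $j$-th component of $\phi_i(u_i,t)$ is $\phi_{ij}(u_{ij},t)$, where $\phi_{ij}$ is measurable in $t$ and $\phi_{ij}(0,t)=0$. For constants $0<\alpha<\beta$,
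\[
\alpha\le\frac{\phi_{ij}(u,t)-\phi_{ij}(u',t)}{u-u'}\le\beta\qquad(u\ne u',\ t\ge0).
\]
\end{asmp}
This is the incremental sector condition of \cite{Namba}, with positivity of $\alpha$ made explicit. If the sector contained zero, then $\phi_i\equiv0$ would be admissible and feedback could have no effect.

For design purposes we may assume that $B$ has full column rank. Otherwise we keep a maximal independent set of columns and set the other inputs to zero. This changes neither $\im B$ nor stabilizability. The impossibility results do not use this normalization.

A \emph{modulus} is a nondecreasing concave function $\omega:[0,\infty)\to[0,\beta-\alpha]$ with $\omega(0)=0$, possibly discontinuous at $0$. Let $\Phi_\omega$ be the set of $\phi=(\phi_{ij})$ that satisfy Assumption~\ref{a:phi} and
\begin{equation}\label{eq:mod}
|\phi_{ij}(u,t)-\phi_{ij}(u,t')|\le\omega(|t-t'|)\,|u|.
\end{equation}
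If $\omega(\tau)=\beta-\alpha$ for all $\tau>0$, then \eqref{eq:mod} holds automatically, and $\Phi_\omega$ is the whole class of Assumption~\ref{a:phi}. The choice $\omega\equiv0$ gives the time-invariant nonlinearities. We call $\omega$ \emph{Lipschitz} if $\omega(\tau)\le\rho\tau$ for some $\rho$. By concavity,
\begin{equation}\label{eq:concave}
\omega(\theta\tau)\ge\theta\,\omega(\tau)\qquad(0\le\theta\le1).
\end{equation}

\subsection{Local Objective Function}
\begin{asmp}\label{a:f}
Each $f_i:\R^n\to\R$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient, where $0<\mu\le\ell$. Apart from these bounds, the only information that agent $i$ has about the objectives is the signal $\nabla f_i(x_i(t))$.
\end{asmp}
Let $f=\sum_if_i$, and let $x^\star$ be its minimizer on $\R^n$.

\subsection{Robust Distributed Optimal Coordination}
An agent can rest only in the subspace $\X=\{y\in\R^n:Ay\in\im B\}$. Let $\Pi$ be the orthogonal projector onto $\X$, and put
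\[
x^\circ=\argmin_{y\in\X}f(y),\qquad \bar x=\one\otimes x^\circ .
\]
Then $x^\circ=x^\star$ if and only if $Ax^\star\in\im B$. This always holds when $B$ has full row rank. Lemma~\ref{lem:opt} below justifies the target $x^\circ$ in the remaining case.

\begin{pb}\label{pb}
Find a distributed protocol such that, for every $\phi\in\Phi_\omega$ and all initial agent states, the closed-loop signals are bounded and
\[
\limsup_{t\to\infty}\|x(t)-\bar x\|\le\epsilon ,
\]
with the tolerance $\epsilon$ as small as possible.
\end{pb}

\section{Local Protocol with Communication}
\subsection{Information Exchange Model}
Agent $i$ measures $x_i$ and $\sum_ja_{ij}(t)(x_j-x_i)$. The weights $a_{ij}(t)\ge0$ are measurable, and $a_{ii}=0$. Let $L(t)$ be the Laplacian and $L_{\rm s}=(L+L\T)/2$.

\begin{asmp}\label{a:graph}
There are $\bar d,\lambda,T>0$ such that, for all $i$ and $t\geq 0$,
\[
\sum_ja_{ij}(t)=\sum_ja_{ji}(t)\le\bar d,\qquad
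\frac1T\int_t^{t+T}L_{\rm s}(t')\,dt'\succeq\lambda\Big(I-\frac1N\one\one\T\Big).
\]
\end{asmp}
A fixed connected undirected graph satisfies this assumption. So do many graphs that are disconnected at every instant. Balance gives $y\T Ly=\frac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:lap}
\max\{\|Ly\|^2,\|L\T y\|^2\}\le2\bar d\,y\T Ly,\qquad\|L\|\le2\bar d .
\end{equation}

\subsection{Distributed Dynamic Protocol}
Let $P\succ0$ solve $(A+BK)\T P+P(A+BK)=-2I$, and choose
\begin{equation}\label{eq:gains}
0<\kappa_1\le\frac{\mu}{4\ell^2\|P\|},\qquad 0<\kappa_2\le\frac{\kappa_1\mu^2}{20\bar d}.
\end{equation}
Agent $i$ runs
\begin{subequations}\label{eq:prot}
\begin{align}
\dot v_i&=\kappa_2\Pi\sum_ja_{ij}(t)(x_j-x_i),&
\dot r_i&=\kappa_1\big(v_i-\Pi\nabla f_i(x_i)\big),\\
\dot\eta_i&=B^+Ax_i+w_i,&
\sigma_i&=B^+x_i-\eta_i,\\
w_i&=K(x_i-B\sigma_i-r_i)-B^+Ar_i .
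\end{align}
\end{subequations}

\begin{asmp}\label{a:init}
The protocol starts with $r_i(0),v_i(0)\in\X$ and $\sum_iv_i(0)=0$.
\end{asmp}
Zero initial values suffice, and \eqref{eq:prot} preserves these conditions. The signal $w_i$ is the desired actuator output. The variable $\sigma_i$ integrates the actuator error:
\begin{equation}\label{eq:sigma}
\dot\sigma_i=\phi_i(u_i,t)-w_i .
\end{equation}
Each input channel uses one of the following scalar laws, the same law in all channels. We omit the indices $i,j$.
\begin{align}
u&=-k(\sigma+\zeta),&\dot\zeta&=\tfrac{\alpha k}{2}\,\sigma;\tag{L}\label{L}\\
u&\in-k\sigma-\tfrac{|w|}{\alpha}\Sgn\sigma;\tag{R}\label{R}\\
u&=-k(\psi+\zeta),&\dot\zeta&\in\tfrac{\alpha k}{2}\,\psi\psi_\sigma.\tag{S}\label{S}
\end{align}
Here $\Sgn$ is the sign function with $\Sgn0=[-1,1]$, and
\[
\psi=\sigma+(1+|w|)\varphi(\sigma),\qquad
\varphi(\sigma)=\sgn(\sigma)\sqrt{\frac{|\sigma|}{1+|\sigma|}},\qquad
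\psi_\sigma=\frac{\partial\psi}{\partial\sigma}.
\]
At $\sigma=0$, the product $\psi\psi_\sigma$ means the interval $(1+|w|)^2[-\frac12,\frac12]$ between its one-sided limits.

With \eqref{L}, the protocol is linear in the measured signals. Law \eqref{R} is a relay. Law \eqref{S} is of super-twisting type, and its input is a continuous function of the state. In all three cases the closed-loop right-hand side is locally bounded, measurable in $t$, and upper semicontinuous in the state with compact convex values. Hence absolutely continuous solutions exist locally. Our statements concern all maximal solutions.

\section{Optimality and Convergence Analysis}
\subsection{Optimality Analysis}
\begin{lemma}\label{lem:opt}
Under Assumption~\ref{a:f}, every solution of \eqref{eq:agent} on $[0,\infty)$, for any input, satisfies
\[
\limsup_{t\to\infty}f(x_i(t))\ge f(x^\circ),\qquad
\limsup_{t\to\infty}\|x_i(t)-x^\star\|\ge\dist(x^\star,\X).
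\]
Moreover, $\|x^\circ-x^\star\|\le\sqrt{\ell/\mu}\,\dist(x^\star,\X)$.
\end{lemma}
\begin{proof}
Both upper limits are infinite if $x_i$ is unbounded. Otherwise,
\[
(I-BB^+)A\,\frac1t\int_0^tx_i=(I-BB^+)\frac{x_i(t)-x_i(0)}{t}\to0 ,
\]
so every cluster point of the time averages lies in $\X$. Jensen's inequality gives the first two claims. The third follows from
\[
\tfrac{N\mu}2\|x^\circ-x^\star\|^2\le f(x^\circ)-f(x^\star)\le f(\Pi x^\star)-f(x^\star)\le\tfrac{N\ell}2\|\Pi x^\star-x^\star\|^2.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}
In this subsection, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the \emph{design data} $A,B,K,\kappa_1,\kappa_2,\alpha,\mu,\ell,\bar d,\lambda,T$. Given these, they do not depend on $N$, $k$, $\beta$, $\omega$ or $\phi$.

The map $g_i=\Pi\nabla f_i|_\X$ is the gradient of $f_i|_\X$. It is a $\mu$-strongly monotone, $\ell$-Lipschitz bijection of $\X$. Put
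\[
y_i=g_i^{-1}(v_i),\qquad \bar v_i=g_i(x^\circ),\qquad \bar w=-B^+A\bar x,
\]
\[
\tilde v=v-\bar v,\qquad p=r-y,\qquad e=x-B\sigma-r,\qquad \chi=(\tilde v,p,e).
\]
Optimality of $x^\circ$ gives $\sum_i\bar v_i=0$, so $\sum_i\tilde v_i=0$. The first lemma shows that $\chi$ is input-to-state stable with respect to $\sigma$, whatever the input law.

\begin{lemma}\label{lem:outer}
Under Assumptions~\ref{a:stab}--\ref{a:init} and \eqref{eq:gains}, there is a function $V(t,\chi)$ such that, along \eqref{eq:agent} and \eqref{eq:prot},
\begin{gather}
c\|\chi\|^2\le V\le C\|\chi\|^2,\qquad\dot V\le-c\|\chi\|^2+C\|\sigma\|^2,\label{eq:iss}\\
\|x-\bar x\|+\|w-\bar w\|+\|\dot w\|\le C(\|\chi\|+\|\sigma\|).\label{eq:out}
\end{gather}
\end{lemma}
\begin{proof}
Set $a=\kappa_1\mu$, $\varkappa=\ell/\mu\geq1$ and $\nu=2\bar d\kappa_2/\mu$. Then \eqref{eq:gains} reads
\begin{equation}\label{eq:gains2}
a\varkappa^2\le\frac1{4\|P\|},\qquad\nu\le\frac a{10}.
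\end{equation}
Let $d=x-r=e+B\sigma$ and $q=(y\T Ly/(2\bar d))^{1/2}$. Since $r_i\in\X$, we have $BB^+Ar=Ar$. Hence
\begin{equation}\label{eq:edot}
\dot e=(A+BK)e+AB\sigma-\dot r,\qquad \dot v=-\kappa_2L(y+p+\Pi d).
\end{equation}
Also $\dot r_i=\kappa_1\Pi(\nabla f_i(y_i)-\nabla f_i(x_i))$ and $\|\dot y\|\le\|\dot v\|/\mu$. With \eqref{eq:lap}, this gives
\begin{equation}\label{eq:rates}
\begin{gathered}
p\T\dot r\le-a\|p\|^2+a\varkappa\|p\|\|d\|,\\
\|\dot r\|\le a\varkappa(\|p\|+\|d\|),\qquad
\|\dot y\|\le\nu(q+\|p\|+\|d\|).
\end{gathered}
\end{equation}
We have $x-\bar x=d+p+(y-\bar x)$, $w=Ke-B^+Ar$ and $\|y-\bar x\|\le\|\tilde v\|/\mu$. Thus \eqref{eq:out} follows from \eqref{eq:edot} and \eqref{eq:rates}.

Let $f_i^*$ be the convex conjugate of $f_i|_\X$, so that $\nabla f_i^*=g_i^{-1}$. The function
\[
D=\sum_i\big[f_i^*(v_i)-f_i^*(\bar v_i)-\tilde v_i\T x^\circ\big]
\]
lies between $\|\tilde v\|^2/(2\ell)$ and $\|\tilde v\|^2/(2\mu)$, and $\dot D=(y-\bar x)\T\dot v$. By \eqref{eq:lap}, \eqref{eq:edot} and \eqref{eq:rates},
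\begin{align*}
\dot D/\mu&\le-\nu q^2+\nu q(\|p\|+\|d\|),\\
\frac{d}{dt}\frac{\|p\|^2}2&\le-a\|p\|^2+a\varkappa\|p\|\|d\|+\nu\|p\|(q+\|p\|+\|d\|),\\
\frac{d}{dt}\frac{e\T Pe}{2\|P\|}&\le-\frac{\|e\|^2}{\|P\|}+a\varkappa\|e\|(\|p\|+\|d\|)+\|AB\|\|e\|\|\sigma\|.
\end{align*}
Let $V_1=D/\mu+\|p\|^2/2+e\T Pe/(2\|P\|)$. Add the three inequalities, and use $\|d\|\le\|e\|+\|B\|\|\sigma\|$ together with
\begin{gather*}
q(2\|p\|+\|e\|)+\|p\|(\|p\|+\|e\|)\le\tfrac12q^2+\tfrac92\|p\|^2+2\|e\|^2,\\
2\varkappa\|p\|\|e\|+\varkappa\|e\|^2\le\tfrac12\|p\|^2+3\varkappa^2\|e\|^2 .
\end{gather*}
The result is
\[
\dot V_1\le-\frac\nu2q^2-\frac{a-9\nu}2\|p\|^2-\Big(\frac1{\|P\|}-3a\varkappa^2-2\nu\Big)\|e\|^2+C\|\sigma\|(q+\|p\|+\|e\|).
\]
By \eqref{eq:gains2}, the three quadratic terms are strictly dissipative. Therefore
\begin{equation}\label{eq:V1}
\dot V_1\le-c(q^2+\|p\|^2+\|e\|^2)+C\|\sigma\|^2 .
\end{equation}

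It remains to obtain decay in $\tilde v$. Let $y_\perp=(I-\one\one\T/N)y$ and
\[
V_2=-y_\perp\T M(t)y_\perp,\qquad M(t)=\frac1T\int_t^{t+T}(t+T-t')L_{\rm s}(t')\,dt'.
\]
Then $\|M\|\le\bar dT$ and $|V_2|\le C\|\tilde v\|^2$. Since $\dot M=-L_{\rm s}(t)+\frac1T\int_t^{t+T}L_{\rm s}$,
\begin{align*}
\dot V_2&\le2\bar dq^2-\lambda\|y_\perp\|^2+2\bar dT\|y_\perp\|\|\dot y\|\\
&\le-\tfrac\lambda2\|y_\perp\|^2+C(q^2+\|p\|^2+\|e\|^2+\|\sigma\|^2).
\end{align*}
Cocoercivity of $g_i$ and $\sum_i\tilde v_i=0$ give $\|\tilde v\|^2\le\ell\,\tilde v\T(y-\bar x)=\ell\,\tilde v\T y_\perp$. Hence $\|\tilde v\|\le\ell\|y_\perp\|$. By \eqref{eq:V1}, the function $V=V_1+\varepsilon V_2$ satisfies \eqref{eq:iss} for a small $\varepsilon>0$ that depends only on the design data.
\end{proof}

The next lemma treats the actuator layer. It uses \eqref{eq:sigma} but not the rest of \eqref{eq:prot}.

\begin{lemma}\label{lem:inner}
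Let $\phi\in\Phi_\omega$ and $k\ge1$, and let \eqref{eq:sigma} hold with $w$ locally absolutely continuous. Along each solution there is a continuous function $W(t)\ge\|\sigma(t)\|^2/4$ that satisfies the following inequalities in integrated form. Under \eqref{L},
\begin{equation}\label{eq:WL}
\dot W\le-\frac{\alpha k}4W+\frac Ck\big(\|w-\bar w\|^2+\omega(1/k)^2\|\bar w\|^2\big).
\end{equation}
Under \eqref{S}, if $\omega(\tau)\le\rho\tau$ and $k^2\ge64\rho/\alpha^3$,
\begin{equation}\label{eq:WS}
\dot W\le-\frac{\alpha k}4W+\frac Ck\|\dot w\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat one channel and then sum over the channels. For \eqref{L}, write $\psi=\sigma$ and $\psi_\sigma=1$. Given a locally absolutely continuous reference input $\hat u$, chosen below, put
\begin{equation}\label{eq:Wdef}
\tilde\zeta=\zeta+\hat u/k,\qquad s=\psi+\tilde\zeta,\qquad W=\tfrac12(s^2+\tilde\zeta^2).
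\end{equation}
Then $|\sigma|\le|\psi|\le2\sqrt W$ and $u-\hat u=-ks$. Thus $\phi(u,t)-\phi(\hat u,t)=-kbs$ for some $b=b(t)\ge\alpha$. For both laws we will have
\[
\dot\psi=-kb\psi_\sigma s+\Delta
\]
with a remainder $\Delta$; for \eqref{S} this holds where $\sigma\ne0$. Since $\dot{\tilde\zeta}=\frac{\alpha k}2\psi_\sigma(s-\tilde\zeta)+\dot{\hat u}/k$, it follows that
\begin{align}
\dot W&=-kb\psi_\sigma s^2+\tfrac{\alpha k}2\psi_\sigma(s^2-\tilde\zeta^2)+s\Delta+(s+\tilde\zeta)\dot{\hat u}/k\notag\\
&\le-\alpha k\psi_\sigma W+2\sqrt W\big(|\Delta|+|\dot{\hat u}|/k\big).\label{eq:Wdot}
\end{align}

\emph{Law \eqref{L}.} Define the measurable function $\bar u$ by $\phi(\bar u(t),t)=\bar w$, and take $\hat u(t)=k\int_t^{t+1/k}\bar u$. We have $|\bar u|\le|\bar w|/\alpha$. For $t'\in[t,t+1/k]$, \eqref{eq:mod} gives
\[
|\phi(\bar u(t'),t)-\bar w|\le\omega(1/k)|\bar w|/\alpha .
\]
By monotonicity of $\phi(\cdot,t)$, the same bound holds with the average $\hat u(t)$ in place of $\bar u(t')$. The lower slope bound also gives
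\[
|\dot{\hat u}(t)|/k=|\bar u(t+1/k)-\bar u(t)|\le\omega(1/k)|\bar w|/\alpha^2 .
\]
Here $\Delta=\phi(\hat u,t)-w$, so $|\Delta|\le|w-\bar w|+\omega(1/k)|\bar w|/\alpha$. Young's inequality in \eqref{eq:Wdot} proves \eqref{eq:WL}.

\emph{Law \eqref{S}.} Define $\hat u$ by $\phi(\hat u(t),t)=w(t)$. Then $|\hat u|\le|w|/\alpha$ and
\[
\alpha|\hat u(t)-\hat u(t')|\le|w(t)-w(t')|+\rho|t-t'||\hat u(t')|.
\]
So $\hat u$ is locally absolutely continuous, with $|\dot{\hat u}|\le|\dot w|/\alpha+\rho|w|/\alpha^2$. Now $\dot\sigma=-kbs$ and $\Delta=\varphi(\sigma)\frac d{dt}|w|$, so $|\Delta|\le|\dot w|$. For $\sigma\ne0$ we have $\psi_\sigma\ge1$ and
\[
2\psi_\sigma\sqrt W\ge\psi_\sigma|\psi|\ge(1+|w|)\Big(|\varphi(\sigma)|+\frac1{2(1+|\sigma|)^2}\Big)\ge\frac{|w|}8 .
\]
The last step follows by considering $|\sigma|\le1$ and $|\sigma|\ge1$ separately. Hence
\[
\frac{\alpha k}2\psi_\sigma W\ge\frac{\alpha k|w|}{32}\sqrt W\ge\frac{2\rho|w|}{\alpha^2k}\sqrt W .
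\]
Thus \eqref{eq:Wdot} gives $\dot W\le-\frac{\alpha k}2W+C\sqrt W|\dot w|$, which implies \eqref{eq:WS} wherever $\sigma\ne0$.

To handle the zeros of $\sigma$, note that $\phi$, $u$ and $w$ are continuous, so $\sigma$ is $C^1$. If $\sigma=0$ and $W>0$, then $s=\tilde\zeta\ne0$ and $\dot\sigma\ne0$. The zeros of $\sigma$ are therefore isolated in the open set $\{W>0\}$. By continuity of $W$, the integrated form of \eqref{eq:WS} holds on the closure of every component of this set. On $\{W=0\}$ the right-hand side of \eqref{eq:WS} is nonnegative. Summing over the components proves the integrated inequality on every time interval.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:stab}--\ref{a:init} and \eqref{eq:gains} hold. There are $k_0\geq1$ and $C_0>0$, depending only on the design data, with the following property. In each of the three cases below and for every $\phi\in\Phi_\omega$, all maximal solutions of \eqref{eq:agent} and \eqref{eq:prot} exist on $[0,\infty)$, have bounded states and inputs, and satisfy
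\begin{equation}\label{eq:main}
\|x(t)-\one\otimes x^\circ\|\le M_0e^{-\gamma t}+\epsilon .
\end{equation}
\begin{enumerate}
\item[(i)] Law \eqref{L}, any modulus $\omega$, and $k\ge k_0$. Then
\[
\epsilon=C_0\sqrt N\,\|Ax^\circ\|\,\frac{\omega(1/k)}k .
\]
\item[(ii)] Law \eqref{R}, any modulus $\omega$, and any $k>0$. Then $\epsilon=0$.
\item[(iii)] Law \eqref{S}, $\omega(\tau)\le\rho\tau$, and $k\ge\max\{k_0,8\sqrt{\rho/\alpha^3}\}$. Then $\epsilon=0$, and the inputs are continuous.
\end{enumerate}
The rate $\gamma>0$ is independent of $\phi$ and of the solution. The constant $M_0$ can be chosen uniformly over $\phi\in\Phi_\omega$ and over all solutions that start in a given bounded set.
\end{theorem}
\begin{proof}
In case (ii), if $\sigma\ne0$ in a channel, then $u$ and $\sigma$ have opposite signs. Therefore
\[
\sigma\dot\sigma\le-\alpha|\sigma||u|+|\sigma||w|=-\alpha k\sigma^2 .
\]
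Hence $\|\sigma(t)\|\le e^{-\alpha kt}\|\sigma(0)\|$, and \eqref{eq:main} follows from Lemma~\ref{lem:outer}.

Put $\Omega=\omega(1/k)\|\bar w\|$ in case (i), and $\Omega=0$ in case (iii). Lemmas~\ref{lem:outer} and~\ref{lem:inner} give constants $c_1,C_1>0$ such that
\begin{equation}\label{eq:pair}
\dot V\le-c_1\|\chi\|^2+C_1W,\qquad
\dot W\le-\frac{\alpha k}4W+\frac{C_1}k\big(\|\chi\|^2+W+\Omega^2\big).
\end{equation}
Let $\Theta=8C_1/\alpha$ and $U=V+\Theta W/k$. In integrated form,
\[
\dot U\le-\Big(c_1-\frac{\Theta C_1}{k^2}\Big)\|\chi\|^2-C_1\Big(1-\frac\Theta{k^2}\Big)W+\frac{\Theta C_1}{k^2}\Omega^2 .
\]
Take $k_0^2=\max\{1,2\Theta,2\Theta C_1/c_1\}$. For $k\ge k_0$ we get $\dot U\le-cU+C\Omega^2/k^2$, and so
\[
\|\chi(t)\|^2\le CU(0)e^{-ct}+C\Omega^2/k^2 .
\]
Also $C_1/k\le\alpha k/8$. The second inequality in \eqref{eq:pair} therefore gives
\[
\dot W\le-\frac{\alpha k}8W+\frac Ck\big(U(0)e^{-ct}+\Omega^2\big).
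\]
After decreasing $c$, we obtain $W(t)\le C(U(0)+W(0))e^{-ct}+C\Omega^2/k^2$. Since $\|\bar w\|\le\|B^+\|\sqrt N\|Ax^\circ\|$, estimate \eqref{eq:main} follows from \eqref{eq:out}.

In \eqref{eq:Wdef} we have $|\hat u|\le\max\{|w|,|\bar w|\}/\alpha$. Thus $W(0)$ and $U(0)$ are bounded on bounded sets of initial states, uniformly in $\phi$. In all three cases, the estimates bound $x,v,r,\sigma,w$ on the interval of existence. They then bound $\eta$, the state $\zeta$ when it is present, and $u$. Hence maximal solutions exist on $[0,\infty)$.
\end{proof}

The same analysis applies to the protocol of \cite{Namba}. In the setting of that paper, $B$ is invertible once redundant inputs have been removed.

\begin{corollary}\label{cor:namba}
Let $B$ be invertible, let the graph be fixed, undirected and connected, and let Assumptions~\ref{a:phi} and~\ref{a:f} hold. Consider the protocol of \cite[Eq.~(9)]{Namba},
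\[
\dot v_i=-(Lx)_i,\quad\dot r_i=-(Lx)_i+v_i-\nabla f_i(x_i),\quad\dot\eta_i=x_i-r_i,\quad\textstyle\sum_iv_i(0)=0,
\]
with the feedback
\[
u_i=-kB^{-1}\big(x_i-r_i+\tfrac{\alpha k}2\eta_i\big).
\]
Then the conclusion of Theorem~\ref{thm:main}(i) holds with $x^\circ=x^\star$, for some $k_0$ and $C_0$ depending only on $A,B,\alpha,\mu,\ell,\bar d,\lambda$.
\end{corollary}
\begin{proof}
Put $\sigma=B^{-1}(x-r)$, $\zeta=\frac{\alpha k}2B^{-1}\eta$ and $w=B^{-1}(\dot r-Ax)$. Then \eqref{eq:sigma} and \eqref{L} hold. Let $\tilde r=r-\bar x$ and $\chi=(\tilde r,\tilde v)$. The protocol equations give
\[
\|x-\bar x\|+\|w-\bar w\|\le C(\|\chi\|+\|\sigma\|).
\]
Using $x-\bar x=\tilde r+B\sigma$ and $\tilde v\T L^+L=\tilde v\T$, we find
\begin{align*}
\tfrac d{dt}\tfrac12\big(\|\tilde r\|^2+\tilde v\T L^+\tilde v\big)&\le-\mu\|\tilde r\|^2+C\|\chi\|\|\sigma\|,\\
\tfrac d{dt}(-\tilde r\T\tilde v)&\le-\|\tilde v\|^2+C\|\chi\|(\|\tilde r\|+\|\sigma\|).
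\end{align*}
The first function plus a small multiple of the second satisfies \eqref{eq:iss}. The proof of Theorem~\ref{thm:main}(i), which needs no bound on $\dot w$, now applies.
\end{proof}

\begin{corollary}\label{cor:iff}
Let Assumptions~\ref{a:phi}--\ref{a:graph} hold. A distributed protocol that achieves $x_i(t)\to x^\star$ for all $i$, all initial agent states and all admissible $\phi$ exists if and only if $(A,B)$ is stabilizable and $Ax^\star\in\im B$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(ii). Necessity of $Ax^\star\in\im B$ follows from Lemma~\ref{lem:opt}. If $(A,B)$ is not stabilizable, there is a complex vector $z\ne0$ with $z^*B=0$ and $z^*A=\theta z^*$, where $\operatorname{Re}\theta\ge0$. Then $z^*x_i(t)=e^{\theta t}z^*x_i(0)$ cannot tend to one common limit for all $x_i(0)$.
\end{proof}

\subsection{Limitation Analysis}
We now fix the objectives and the graph, and allow the protocol to be centralized and to know both. Its state is $z\in\R^{n_c}$, with $n_c$ arbitrary, and we write $\xi=(x,z)$. The proofs use only nonlinearities of the form
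\begin{equation}\label{eq:scalar}
\phi_i(u_i,t)=b(t)u_i,\qquad b(t)\in[\alpha,\beta],\qquad|b(t)-b(t')|\le\omega(|t-t'|),
\end{equation}
which belong to $\Phi_\omega$. We call $b$ the \emph{actuator gain}.

A \emph{$k$-Lipschitz protocol} is a system $\dot z=F(t,\xi)$, $u=H(t,\xi)$ in which $F$ and $H$ are $k$-Lipschitz in $\xi$, and measurable and locally bounded in $t$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $c_0=1+\|A\|+\beta\|B\|$. For every modulus $\omega$, every $k$-Lipschitz protocol and every initial state, there is $\phi\in\Phi_\omega$ such that
\[
\limsup_{t\to\infty}\|x(t)-\one\otimes x^\circ\|\ge\frac{\sqrt N\,\|Ax^\circ\|}{1568\,\beta c_0^2}\,\frac{\omega(1/k)}k .
\]
\end{theorem}
\begin{proof}
Put
\[
\tilde x=x-\bar x,\qquad a=\|A\bar x\|,\qquad h=\frac1{7c_0k},\qquad D=\omega(h/2),\qquad\epsilon=\frac{ahD}{16\beta}.
\]
On a window $[t_0,t_0+h]$, let $\Delta$ be the symmetric triangular pulse of height $D$ that vanishes at both ends. We claim that, from any state at time $t_0$, at least one of the gains $b=\alpha$ and $b=\alpha+\Delta$ produces $\|\tilde x\|\ge\epsilon$ somewhere in the window.

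Let $(\xi,u)$ and $(\xi',u')$ be the two responses, and suppose that the first has $\|\tilde x\|<\epsilon$ throughout. Define $\mathcal I(t)=\int_{t_0}^t\Delta\,Bu$. We have $\alpha Bu=\dot{\tilde x}-A\tilde x-A\bar x$. Integration by parts bounds $\|\int_{t_0}^t\Delta\dot{\tilde x}\|$ by $3D\epsilon$. Since $h\|A\|\le1$ and $D\le\beta$,
\[
\Big\|\alpha\mathcal I(t)+A\bar x\int_{t_0}^t\Delta\Big\|\le4D\epsilon\le\frac{Dah}4 .
\]
The pulse has area $Dh/2$. Therefore
\[
\sup_t\|\mathcal I(t)\|\le\frac{3Dah}{4\alpha},\qquad\|\mathcal I(t_0+h)\|\ge\frac{Dah}{4\alpha}.
\]
The closed-loop vector field with gain $\alpha+\Delta$ is $c_0k$-Lipschitz. With $\delta=\sup\|\xi'-\xi\|$ over the window, we thus have
\[
\|\xi'(t)-\xi(t)-(\mathcal I(t),0)\|\le c_0kh\,\delta=\delta/7 .
\]
It follows that $\delta\le\frac76\sup_t\|\mathcal I(t)\|$, so $\delta/7\le Dah/(8\alpha)$. Consequently
\[
\|x'(t_0+h)-x(t_0+h)\|\ge\frac{Dah}{8\alpha}\ge2\epsilon ,
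\]
which proves the claim.

Apply the claim successively on the windows $[jh,(j+1)h]$, $j=0,1,\dots$. The resulting gain varies by at most $\min\{D,2D\tau/h\}\le\omega(\tau)$ over any time $\tau$, by \eqref{eq:concave}. It therefore satisfies \eqref{eq:scalar}, and it gives $\limsup\|\tilde x\|\ge\epsilon$. Finally, $D\ge\omega(1/k)/(14c_0)$, again by \eqref{eq:concave}.
\end{proof}

\begin{remark}
Protocol \eqref{eq:prot} with \eqref{L} is $Ck$-Lipschitz. So is the protocol of Corollary~\ref{cor:namba} when $\zeta$ replaces $\eta$ as a state. By \eqref{eq:concave}, rescaling $k$ by a constant changes $\omega(1/k)/k$ by a bounded factor. For large $k$, the least tolerance in Problem~\ref{pb} among $k$-Lipschitz protocols is therefore of exact order $\sqrt N\|Ax^\circ\|\omega(1/k)/k$. If $Ax^\circ\ne0$, the order in $k$ is $k^{-1}$ for unrestricted time variation, and $k^{-1-\theta}$ for H\"older variation with exponent $\theta\in(0,1]$.
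\end{remark}

Exactness thus requires leaving the Lipschitz class, and it is natural to ask when the input can at least remain continuous. A \emph{continuous-input protocol} is a time-invariant system
\[
u=H(\xi),\qquad\dot z\in F(\xi),
\]
where $H$ is continuous and $F$ is upper semicontinuous with nonempty compact convex values. This includes Filippov regularizations of locally bounded discontinuous dynamics. The protocol comes with a nonempty closed set $\mathcal Z\subset\R^{n_c}$ of allowed initial values, which $z$ never leaves.

Such a protocol is \emph{uniformly exact on $\Phi_\omega$} if two conditions hold.
\begin{itemize}
\item For each $\phi\in\Phi_\omega$, all maximal solutions from $\R^{nN}\times\mathcal Z$ exist on $[0,\infty)$ and are bounded.
\item The convergence $x(t)\to\bar x$ holds uniformly over $\phi\in\Phi_\omega$ and over all solutions from any bounded subset of $\R^{nN}\times\mathcal Z$.
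\end{itemize}

\begin{theorem}\label{thm:cont}
Let Assumptions~\ref{a:stab}--\ref{a:graph} hold with a fixed graph, and let $Ax^\circ\ne0$. A continuous-input protocol that is uniformly exact on $\Phi_\omega$ exists if and only if $\omega$ is Lipschitz. In that case it can be chosen distributed and exponentially convergent.
\end{theorem}

Necessity would be easy for locally Lipschitz $H$, because $u$ would then be locally Lipschitz in time. A continuous $H$, however, can be rougher than $\omega$. Applied to the state of an oscillator, it can generate any prescribed continuous periodic signal. The obstruction is that finitely many states cannot serve the whole class $\Phi_\omega$, and its proof is topological.

We use \v Cech homology $\cH$ of compact metric pairs with rational coefficients, and three classical facts.
\begin{enumerate}
\item[(F1)] $\cH$ is homotopy invariant, has exact sequences of triples, and takes decreasing intersections of compact pairs to inverse limits. For compact $X,Y$, inclusion induces an isomorphism $\cH_d(X,X\cap Y)\cong\cH_d(X\cup Y,Y)$ (excision). For compact pairs in $\R^{\bar n}$, $\cH_d=0$ when $d>\bar n$. See \cite[Chs.~IX--XI]{ES}.
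\item[(F2)] A continuous surjection $\pi:\Gamma\to X$ of compact metric spaces with acyclic fibers induces isomorphisms $\cH_d(\Gamma,\pi^{-1}Y)\cong\cH_d(X,Y)$ for closed $Y\subset X$. This is the Vietoris--Begle theorem \cite{Begle} combined with the five lemma.
\item[(F3)] Let $G(t,\xi)$ be bounded and upper semicontinuous, with nonempty compact convex values in $\R^{\bar n}$. The solutions of $\dot\xi\in G(t,\xi)$ on $[0,\tau]$ from a given point form a nonempty compact acyclic subset of $C([0,\tau];\R^{\bar n})$ \cite{Deimling,Gorniewicz}. Moreover, if $G(\xi,b)$ has these properties, then uniform limits of continuous pairs $(\xi,b)$ solving $\dot\xi\in G(\xi,b(t))$ are again solutions \cite[Sec.~1.4]{Aubin}.
\end{enumerate}
We apply (F3) only to solutions confined to a known bounded set, so a continuous cutoff makes $G$ bounded.

For a nonempty compact set $S\subset\R^{\bar n}$, let $\hd S$ be the largest $d$ such that $\cH_d(X,Y)\ne0$ for some compact sets $Y\subset X\subset S$, where $Y$ may be empty. This number lies in $\{0,\dots,\bar n\}$ and is nondecreasing in $S$.

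\begin{lemma}\label{lem:top}
Let $\hd S\le d$, and let $Z_0,Z_1\subset S$ and $E\subset Z_0\cap Z_1$ be compact. Suppose that $h_0\in\cH_d(Z_0,E)$ and $h_1\in\cH_d(Z_1,E)$ have the same image in $\cH_d(S,E)$. Then $h_0$ is the image of a class in $\cH_d(Z_0\cap Z_1,E)$.
\end{lemma}
\begin{proof}
The image of $h_0$ in $\cH_d(S,Z_1)$ equals that of $h_1$, which is zero. The map
\[
\cH_d(Z_0,Z_0\cap Z_1)\cong\cH_d(Z_0\cup Z_1,Z_1)\to\cH_d(S,Z_1)
\]
is injective because $\cH_{d+1}(S,Z_0\cup Z_1)=0$. So $h_0$ vanishes in $\cH_d(Z_0,Z_0\cap Z_1)$. The exact sequence of the triple $(Z_0,Z_0\cap Z_1,E)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Sufficiency is Theorem~\ref{thm:main}(iii), with $\mathcal Z$ defined by Assumption~\ref{a:init}.

Suppose that $\omega$ is not Lipschitz and that a uniformly exact protocol exists. By \eqref{eq:concave}, $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Replacing $\omega(\tau)$ by $\min\{\omega(\tau),\sqrt\tau\}$ preserves this property and shrinks $\Phi_\omega$. We may therefore assume that $\omega$ is continuous. Under \eqref{eq:scalar}, the closed loop is
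\[
\dot\xi\in G(\xi,b(t)),\qquad G(\xi,b)=\{Ax+bBH(\xi)\}\times F(\xi),
\]
in dimension $\bar n=nN+n_c$. Put $b_0=(\alpha+\beta)/2$ and $\omega'=\omega/(\bar n+1)$.

\medskip\noindent\emph{Step 1: after the transient, the state determines the gain.}
Let $S_0$ be the limit set of one solution with $b\equiv b_0$. It is a nonempty compact subset of $\R^{nN}\times\mathcal Z$. By the Arzel\`a--Ascoli theorem and (F3), each of its points is the endpoint of arbitrarily long solutions in $S_0$ with gain $b_0$.

Consider any solution from $S_0$ whose gain satisfies \eqref{eq:scalar} and $b(0)=b_0$. Prepending such a past keeps the gain admissible. A gain given on a finite interval is extended by a constant. Uniform exactness on the bounded set $S_0$ then forces $x(t)\equiv\bar x$. Hence $A\bar x+b(t)BH(\xi(t))=0$ almost everywhere, and by continuity everywhere. Since $A\bar x\neq0$,
\begin{equation}\label{eq:decode}
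b(t)=\hat b(\xi(t)),\qquad\text{where}\quad\hat b(\xi)=\frac{\|A\bar x\|}{\|BH(\xi)\|}.
\end{equation}
The function $\hat b$ is continuous on the open set where $BH\ne0$.

\medskip\noindent\emph{Step 2: two reachable sets of equal dimension.}
We construct compact sets $S_0\subset S_1\subset\dots\subset S_{\bar n+1}$. Given $S_j$, let $M_j\ge1$ bound all elements of $G(\xi,b)$ for $\dist(\xi,S_j)\le1$ and $b\in[\alpha,\beta]$. Choose $T_j>0$ with $M_jT_j\le\frac12$ and $\omega(T_j)\le(\beta-\alpha)/2$.

A \emph{move from $S_j$} is a solution on $[0,T_j]$ with $\xi(0)\in S_j$ whose gain starts at $\hat b(\xi(0))$ and has modulus $\omega'$. Let $S_{j+1}$ be the set of all points visited by these moves.

Concatenate at most $\bar n+1$ initial segments of successive moves, beginning in $S_0$. The resulting gain has modulus $\omega$ and stays within $(\beta-\alpha)/2$ of $b_0$. By induction, Step~1 applies to it. Thus \eqref{eq:decode} holds along every move, and $\hat b$ is defined on $S_{j+1}$ with values in $[\alpha,\beta]$. Moves from $S_j$ stay within distance $\frac12$ of $S_j$ and have speed at most $M_j$. By Arzel\`a--Ascoli and (F3), $S_{j+1}$ is compact and contains $S_j$.

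The $\bar n+2$ numbers $\hd S_j$ are nondecreasing and lie in $\{0,\dots,\bar n\}$. We can therefore fix $j$ with
\[
\hd S_j=\hd S_{j+1}=d .
\]
Choose compact sets $Y_0\subset X_0\subset S_j$ with $\cH_d(X_0,Y_0)\ne0$. Write $X^{\varepsilon}$ for the closed $\varepsilon$-neighborhood of $X$, with $\emptyset^\varepsilon=\emptyset$. By (F1), for some $\varepsilon>0$ a class of $\cH_d(X_0,Y_0)$ has a nonzero image $h\in\cH_d(X_0^\varepsilon,Y_0^\varepsilon)$. We say that a compact pair $(X,Y)\subset(X_0^\varepsilon,Y_0^\varepsilon)$ \emph{carries $h$} if $h$ lies in the image of $\cH_d(X,Y)$. In that case $X\ne\emptyset$.

Let $T_*=\min\{T_j,\varepsilon/M_j\}$. Since $\omega'(\tau)/\tau\to\infty$, there is an integer $J$ such that $\tau=T_*/J$ satisfies
\begin{equation}\label{eq:J}
J\omega'(\tau)>\beta-\alpha .
\end{equation}

\medskip\noindent\emph{Step 3: constant and increasing gains reach common states.}
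For $\delta\in[0,1]$, let $\Sigma(\xi_0,\delta)$ be the set of solutions on $[0,\tau]$ from $\xi_0$ with gain
\[
b(t)=\hat b(\xi_0)+\delta\,\omega'(\tau)\,t/\tau .
\]
Let $R_\delta(X)$ be the set of their endpoints as $\xi_0$ ranges over $X$. Define
\[
X_{l+1}=R_0(X_l)\cap R_1(X_l),\qquad l=0,\dots,J-1 .
\]
Each point of $X_l$ is reached from $X_0$ in time $l\tau$ with a constant gain. Appending one of the above ramps gives a gain with modulus $\omega'$, by \eqref{eq:concave}. The result is thus an initial segment of a move from $S_j$. Consequently, all solutions in $\Sigma(\xi_0,\delta)$ with $\xi_0\in X_l$ and $l<J$ lie in $S_{j+1}$, have speed at most $M_j$, and obey \eqref{eq:decode}. Also $X_l\subset X_0^{lM_j\tau}$.

We prove by induction that $X_l$ is compact and that $(X_l,Y_l)$ carries $h$ for some compact $Y_l\subset X_l\cap Y_0^{lM_j\tau}$. This holds for $l=0$. Assume it for some $l<J$, and let $h'\in\cH_d(X_l,Y_l)$ map to $h$. By (F3), the set
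\[
\Gamma=\{(\xi_0,\delta,\xi(\cdot)):\ \xi_0\in X_l,\ \delta\in[0,1],\ \xi(\cdot)\in\Sigma(\xi_0,\delta)\}
\]
is compact, and its projection $\pi$ onto $X_l\times[0,1]$ has nonempty acyclic fibers. Let $\Gamma_Y=\pi^{-1}(Y_l\times[0,1])$. Let ${\rm ev}$ be the endpoint map $\xi(\cdot)\mapsto\xi(\tau)$ on $\Gamma$, and set
\[
E={\rm ev}(\Gamma_Y),\qquad Z_\delta=R_\delta(X_l)\cup E\quad(\delta=0,1).
\]
These sets and $X_{l+1}$ are compact subsets of $S_{j+1}$, and $E\subset Y_0^{(l+1)M_j\tau}$.

For $\delta=0,1$, (F2) lifts $h'$ to a class $h'_\delta$ of the slice of $(\Gamma,\Gamma_Y)$ over $\delta$. The two end inclusions of $(X_l,Y_l)$ into $(X_l,Y_l)\times[0,1]$ are homotopic, and $\pi$ induces an isomorphism. Hence $h'_0$ and $h'_1$ agree in $\cH_d(\Gamma,\Gamma_Y)$. The classes $h_\delta={\rm ev}_*h'_\delta\in\cH_d(Z_\delta,E)$ therefore agree in $\cH_d(S_{j+1},E)$.

On the slice $\delta=0$, evaluation at time $t\in[0,\tau]$ is a homotopy from the initial-point map to ${\rm ev}$. It is a homotopy of maps of pairs into $(X_0^\varepsilon,Y_0^\varepsilon)$, because $(l+1)M_j\tau\le\varepsilon$. So $h_0$ maps to $h$. By Lemma~\ref{lem:top}, the pair
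\[
(Z_0\cap Z_1,E)=(X_{l+1}\cup E,E)
\]
carries $h$. By excision, so does $(X_{l+1},Y_{l+1})$ with $Y_{l+1}=X_{l+1}\cap E$. This completes the induction.

\medskip\noindent\emph{Step 4: contradiction.}
All the sets $X_0,\dots,X_J$ are nonempty. Since $X_{l+1}\subset R_1(X_l)$, \eqref{eq:decode} gives
\[
\min_{X_{l+1}}\hat b\ge\min_{X_l}\hat b+\omega'(\tau).
\]
By \eqref{eq:J}, $\min_{X_J}\hat b\ge\alpha+J\omega'(\tau)>\beta$. This contradicts $\hat b\le\beta$ on $S_{j+1}$.
\end{proof}

\begin{remark}
The condition $Ax^\circ\ne0$ cannot be dropped. If $Ax^\circ=0$, then \eqref{L} is uniformly exact for every $\omega$, by Theorem~\ref{thm:main}(i). Theorem~\ref{thm:cont} makes no claim about protocols with infinite memory, unbounded internal gains, or nonuniform convergence.
\end{remark}

\section{Numerical Example}
We evaluate the results, without simulation, on the example of \cite{Namba}. There $N=5$ and
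\[
A=\begin{bmatrix}0.2&0.6\\-0.6&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&5\\2&3\end{bmatrix},\qquad
\phi_{ij}(u,t)=(0.8+0.2\sin2t)\,u .
\]
The objectives are quadratic with Hessian $1.1I$, and $x^\star=(-0.5,0.5)\T$. The tolerance certified in \cite{Namba} is about $2.7\times10^4$.

Here $\alpha=0.6$, $\beta=1$, $Ax^\star=(0.2,0.3)\T\ne0$, and $\phi\in\Phi_\omega$ for $\omega(\tau)=0.4\min\{\tau,1\}$. By Corollary~\ref{cor:namba}, the original protocol with our gains has tolerance $O(k^{-2})$. By Theorem~\ref{thm:lower}, no $k$-Lipschitz protocol has a better order on this class. Law \eqref{S} with large $k$ has tolerance zero and continuous inputs.

For a fully explicit exact design, take $K=-B^{-1}(A+I)$, so that $P=I$. With $\mu=\ell=1.1$, the values $\kappa_1=0.2$ and $\kappa_2=0.012/\bar d$ satisfy \eqref{eq:gains}. Law \eqref{R} with $k=1$ then gives exponential convergence to $x^\star$. This remains true if $\sin2t$ is replaced, separately in each channel, by any measurable signal with values in $[-1,1]$.

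\section{Concluding Remarks}
For actuator slopes bounded away from zero, robust distributed coordination needs neither full actuation nor feasibility of matrix inequalities. Under Assumptions~\ref{a:stab}--\ref{a:graph}, the best tolerance of $k$-Lipschitz protocols has order $\sqrt N\|Ax^\circ\|\omega(1/k)/k$ for large $k$, and a relay protocol reduces it to zero. On a fixed graph with $Ax^\circ\ne0$, finite-dimensional time-invariant protocols with a continuous input map can be uniformly exact precisely for Lipschitz moduli.

We have not optimized the constants, and the measurements are assumed free of noise. We also leave open whether uniformity can be dropped from Theorem~\ref{thm:cont}, and whether the discontinuity in the internal dynamics of \eqref{S} can be avoided.

\end{document}
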